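# The Rank of Max-Margin Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax attention layer with separate key and query matrices is biased toward the matrix of least nuclear norm that separates the selected token of each sequence from the others. This principle, due to Tarzanagh, Li, Thrampoulidis and Oymak, says that attention prefers low rank. It does not say how low, or which matrix results. We solve their SVM asymptotically for $n$ Gaussian sequences of fixed length $T$ in dimension $d$, in the range $d\ll n\ll d^2$. **(1)** Every solution has rank $(0.811\ldots+o(1))\,((T-1)n)^{3/5}d^{-1/5}$. This is the sharp head dimension at which key–query attention attains the convex optimum. **(2)** Every solution aligns with an explicit soft-thresholding of the Hebbian matrix of the data. Unfactorized attention aligns with the Hebbian matrix itself, and the two directions are asymptotically orthogonal. **(3)** Low rank has a price in longer contexts. Unfactorized attention withstands $\exp(\Theta(d^2/n))$ random distractor tokens, whereas factorized attention withstands only $\exp(\Theta((d^2/n)^{2/5}))$. We determine both constants.

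## 1 Introduction

Given tokens $X\in\mathbb R^{T\times d}$ and a query $z\in\mathbb R^d$, an attention layer outputs
$$X^\top\mathrm{softmax}(XWz),\qquad W=KQ^\top,\quad K,Q\in\mathbb R^{d\times m},$$
where $m$ is the head dimension. Tarzanagh et al. [TLTO23] showed that training with vanishing regularization leads to a hard-margin SVM over tokens. Its objective is the Frobenius norm when $W$ is trained directly, and the nuclear norm when $K$ and $Q$ are trained. They offered the resulting low-rank bias as a reason why small heads suffice, and they called for a statistical study of the token SVM.

Their bound on the bias is $\operatorname{rank}W\le n$, where $n$ is the number of sequences. It is vacuous once there are more sequences than dimensions. General semidefinite programming theory [Bar95, Pat98] provides a solution of rank at most $\sqrt{2nT}$, but that bound only counts constraints.

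> **Q:** How many dimensions does key–query attention use, and what does it put in them?

We answer both parts for Gaussian data.

- **The rank and the solution (Sec. 3).** We find the rank with its leading constant, an asymptotic closed form for the solution, and the margin to second order. The rank is smaller than the general bound by a power of $d^2/n$. Up to logarithms, it is also larger by a power of $d^2/n$ than a head dimension that already separates the tokens.
- **The effect of factorization (Sec. 4).** The two parameterizations select the same tokens using nearly orthogonal matrices. We compute the context length at which each stops selecting them.
- **Tokens chosen by a prediction head (Sec. 5).** The rank law holds when a linear head determines the selected tokens, over the whole range for $T=2$ and for $n\gg d^{9/7}$ in general. It then describes the limits of the regularization path of the attention loss.

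**Overview.** Section 2 fixes the model, and Sections 3–5 state the results. Section 6 reviews related work and Section 7 lists what remains open. The proofs are in the appendix.

## 2 Preliminaries

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\star$. We put $\operatorname{corr}(A,B)=\langle A,B\rangle/(\|A\|_F\|B\|_F)$ and $L=T-1$. Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. We write $a\sim b$ for $a=(1+o(1))b$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $T$.

**The SVM problems.** Sequence $i\in[n]$ has tokens $x_{i1},\dots,x_{iT}$, a query $z_i$ and a selected index $\alpha_i$. The separation constraints are
$$(x_{i\alpha_i}-x_{it})^\top Wz_i\ge1\qquad\text{for all } i\in[n],\ t\ne\alpha_i .$$
Following [TLTO23], we consider three problems under these constraints:
$$\min\|W\|_F,\tag{Att-SVM}$$
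$$\min\|W\|_\star,\tag{Att-SVM$_\star$}$$
$$\min\tfrac12\big(\|K\|_F^2+\|Q\|_F^2\big),\qquad W=KQ^\top,\quad K,Q\in\mathbb R^{d\times m}.\tag{KQ-SVM}$$
The third is equivalent to the second with the extra constraint $\operatorname{rank}W\le m$. Solutions of the first two are denoted $W^{\rm mm}$ and $W^{\rm mm}_\star$.

**Assumption 1.** The length $T\ge2$ is fixed. All tokens and queries are independent $N(0,I_d)$ vectors, and the indices $\alpha_i$ are independent of them. Both $n/d$ and $d^2/n$ grow faster than every power of $\log d$.

This includes $n=d^{\beta}$ for every $1<\beta<2$. The selected token cannot be recognized from its own embedding, so the layer has to store $n$ query–token associations.

**Definition 1 (Hebbian matrix and its thresholding).** Set
$$\epsilon=\Big(\frac{15\pi Ln}{16d^2}\Big)^{2/5},\qquad r=\frac{4}{3\pi}\,d\,\epsilon^{3/2}=(0.811\ldots)\,\frac{(Ln)^{3/5}}{d^{1/5}} .$$
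Let $\bar x_i$ be the mean token of sequence $i$. The Hebbian matrix and its singular value decomposition are
$$M=\frac{\sqrt{T/L}}{n}\sum_{i=1}^n(x_{i\alpha_i}-\bar x_i)z_i^\top=\sum_{j=1}^d s_j\,a_jb_j^\top,\qquad s_1\ge\dots\ge s_d .$$
With $\tau=(1-\epsilon/2)s_1$, define
$$\widehat W=\frac2L\sqrt{\frac dn}\,\sum_j(s_j-\tau)_+\,a_jb_j^\top .$$

## 3 Solving the Nuclear-Norm SVM

**Theorem 1.** Under Assumption 1, whp (Att-SVM$_\star$) is feasible and every solution satisfies the following.

- **Rank:** $\operatorname{rank}W^{\rm mm}_\star\sim r$.
- **Direction:** $\big\|W^{\rm mm}_\star/\|W^{\rm mm}_\star\|_\star-\widehat W\big\|_F=o(\|\widehat W\|_F)$.
- **Margin and size:**
$$\frac1{\|W^{\rm mm}_\star\|_\star}=\sqrt{\frac TL}\;s_1\Big(1-\frac{5+o(1)}{14}\,\epsilon\Big),\qquad \|W^{\rm mm}_\star\|_F^2\sim\frac{2\epsilon}{7T}.$$

The first statement concerns the exact rank, so it also rules out a long tail of tiny singular values. The second determines the spectrum. After normalizing the singular values to sum to one, they follow the profile
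$$\frac{5}{2r}\Big(1-(j/r)^{2/3}\Big)_+$$
with vanishing relative $\ell_2$ error.

**Corollary 1 (Critical head dimension).** Fix $\gamma\in(0,1)$. Under Assumption 1, whp:

- If $m\ge(1+\gamma)r$, the products $KQ^\top$ of the global minimizers of (KQ-SVM) are exactly the solutions of (Att-SVM$_\star$).
- If $m\le(1-\gamma)r$, none of these products solves (Att-SVM$_\star$).
- (KQ-SVM) is already feasible at $m=\lceil(n/d)\log^3d\rceil$.

**Where the formula comes from.** The following heuristic guides the proof. Normalize $\|W\|_\star=1$. The average constraint value is proportional to $\langle M,W\rangle$, which favors the top singular pair of $M$. Individual constraints fluctuate around their average with variance of order $\|W\|_F^2$. These fluctuations must be cancelled using the lower singular directions of $M$, at a cost in margin. The SVM therefore behaves like
$$\max_{\|W\|_\star=1}\ \langle M,W\rangle-\frac L4\sqrt{\frac nd}\,\|W\|_F^2 ,$$
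whose solution is a soft-thresholding of $M$. Spreading over $j$ directions gives a relative loss of order $(j/d)^{2/3}+n/(dj)$, which is smallest at $j\asymp r$.

## 4 Comparing the Two Parameterizations

**Theorem 2.** Under Assumption 1, whp
$$\operatorname{corr}(W^{\rm mm},M)\to1,\qquad \operatorname{corr}(W^{\rm mm},W^{\rm mm}_\star)\to0,\qquad \|W^{\rm mm}\|_F^2\sim\frac{Ln}{Td^2}.$$

The quantity $\|W\|_F^2$ is the variance of the logit given to an unseen token. Factorization raises it from order $n/d^2$ to order $(n/d^2)^{2/5}$. This becomes visible when the context is lengthened after training.

**Corollary 2 (Longer contexts).** Under Assumption 1, let $W$ be $W^{\rm mm}$ or $W^{\rm mm}_\star$, chosen as a function of the token differences and the queries. Put
$$\vartheta=\frac{Ld^2}{2Tn}\ \text{ for }W^{\rm mm},\qquad \vartheta=\frac{7L^2}{4T\epsilon}\ \text{ for }W^{\rm mm}_\star .$$
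Append $N$ fresh $N(0,I_d)$ tokens to each sequence, and fix $\gamma\in(0,1)$. Consider the fraction of sequences in which the selected token still has the largest logit. It tends in probability to $1$ if $\log N\le(1-\gamma)\vartheta$, and to $0$ if $\log N\ge(1+\gamma)\vartheta$.

## 5 Extending the Theory to Tokens Selected by a Linear Head

In [TLTO23], a fixed head $v\ne0$ and labels $Y_i\in\{\pm1\}$ determine $\alpha_i=\arg\max_tY_iv^\top x_{it}$. We take the head and labels to be deterministic.

For $T=2$ this model is already covered. The selection only changes the sign of $x_{i1}-x_{i2}$, and that sign can be absorbed into $z_i$. For larger $T$, the coordinate along $v$ is no longer Gaussian after selection.

**Theorem 3.** Let the tokens and queries be independent $N(0,I_{d+1})$ vectors, with $T$ fixed and $\alpha_i$ chosen by a linear head. Suppose that $n/d^{9/7}$ and $d^2/n$ grow faster than every power of $\log d$. Then Theorem 1 and Corollary 1 hold, with $M$ and $\widehat W$ built from the $d$ coordinates orthogonal to $v$ and padded with zeros.

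For a smooth strictly decreasing loss, [TLTO23, Theorem 2] shows that the $(K,Q)$ regularization path approaches the solutions of (KQ-SVM) in direction. Hence, in the settings of this section, when $m\ge(1+\gamma)r$, every limit direction of that path has rank $(1+o(1))r$ and correlation $1-o(1)$ with $\widehat W$.

## 6 Related work

### 6.1 Implicit bias and rank in attention

The token SVM originates in [TLZO23, TLTO23]. Under assumptions on the tokens and their scores, [VDT24] proves global convergence and rates for the $W$-parameterization. Under alignment assumptions, [SCWZ24] proves the nuclear-norm bias of gradient flow. These works identify the problem that training solves, whereas we compute its solution. The works [BYR+20, AYB24] study head dimension through expressivity.

### 6.2 Random nuclear-norm and semidefinite programs

High-dimensional asymptotics for nuclear-norm regularized regression have been developed for quadratic networks [ETZK25] and attention [BET+25]. The underlying theory applies when $n$ is proportional to $d^2$. Defilippis et al. [DXG+25] extrapolate it heuristically to other scalings. For quadratic networks they predict a soft-thresholded spectrum and an overfitting term of order $(n/d^2)^{2/5}$. Theorem 1 proves the counterparts of both predictions for the attention SVM and also determines the exact rank.

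The balance of two losses in Section 3 parallels the explanation by Aspelmeier and Moore [AM04] of Hastings' $n^{2/5}$ law for vector spin glasses [Has00]. For such diagonally constrained programs, [BN26] proves a polynomial lower bound on the rank for random graphs, and [ORS26] gives rank asymptotics in a random-matrix model. There the cost is random, and each constraint can be restored by rescaling one row. Here the constraints are the only source of randomness, they far outnumber the dimension, and the effective cost $M$ is built from them. Our proof does not use those results.

We do use the classical Gram–Schmidt coupling of Haar and Gaussian matrices, the leave-one-out method, and the variational approach to uniform concentration as applied in [Oli16].

## 7 Discussion, Future Directions, and Open Problems

On Gaussian data, key–query attention keeps a thin slice at the top of the Hebbian spectrum, of width $r$. Our results concern the SVM and the regularization path for cross-attention with fixed $T$. They leave several questions open.

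- **Gradient descent.** We do not prove that it reaches the optimum. Are all local minima of (KQ-SVM) global once $m\ge(1+\gamma)r$?
- **Small heads.** What is the exact margin for $m<r$?
- **Other regimes.** The cases $n\lesssim d$, growing $T$, and self-attention are not covered. Neither is a linear head with $T\ge3$ and $n\lesssim d^{9/7}$.
- **Generalization.** Our coupling uses only the rotation invariance of the sample. This suggests studying data in which the query and the selected token are correlated.

---

# Appendix

**Roadmap.** Appendix A writes the dual problem and decouples the data from $M$. Appendix B proves four uniform estimates. Appendix C gives rough bounds on the primal and dual solutions. Appendix D proves Theorem 1, and Appendix E proves the remaining results.

**Conventions.** Statements about the data hold whp, with $o(\cdot)$ terms uniform over the stated variables. Put
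$$\ell=\log d,\qquad\rho=\sqrt{d/n},\qquad\omega=\ell^{10},\qquad k=\lceil\omega^3r\rceil .$$
Definition 1 gives
$$r\rho^2\epsilon=\tfrac54L,\qquad \rho\epsilon\asymp\sqrt{\epsilon/r}\asymp1/(\rho r),\qquad r^2/n\asymp\sqrt\epsilon,\qquad r\gtrsim d^{2/5}.\tag{1}$$
The quantities $\rho$, $\epsilon$, $k/(d\epsilon)$ and $k^2/n$ are smaller than every negative power of $\ell$.

We use Gaussian concentration, standard bounds on Gaussian and sample covariance matrices, and the Hanson–Wright inequality [Ver18]:
$$\mathbb P\big(|g^\top Sg-\operatorname{tr}S|>x\big)\le2\exp\big(-c\min(x^2/\|S\|_F^2,\ x/\|S\|)\big).$$

## A Reformulation and Decoupling

### A.1 The dual problem

Relabel so that $\alpha_i=T$. The differences $x_{iT}-x_{it}$, $t\le L$, have covariance $(I+\mathbf 1\mathbf 1^\top)\otimes I_d$. Their average is independent of their deviations from the average. Hence
$$x_{iT}-x_{it}=\sqrt{T/L}\,\sum_{a=1}^Lc_{ta}u_{ia},$$
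where the $u_{ia}$ are independent $N(0,I_d)$, and $c_1,\dots,c_L$ is a fixed basis of $\mathbb R^L$ with $c_{t1}=1$ and average $(1,0,\dots,0)$. In this notation $M=\frac1n\sum_iu_{i1}z_i^\top$.

For arrays in $\mathbb R^{n\times L}$ or $\mathbb R^n$, write
$$(e,y)=\tfrac1n\sum e_{ia}y_{ia},\qquad |y|^2=(y,y),\qquad |y|_1=\tfrac1n\sum|y_{ia}|,\qquad |y|_\infty=\max|y_{ia}| .$$
Let $\bar y$ be the mean of the first column, and call $y$ *centered* if $\bar y=0$. From now on, $\mathbf 1$ is the array whose rows all equal $(1,0,\dots,0)$.

Define $\mathcal A(W)_{ia}=u_{ia}^\top Wz_i$, so that $\mathcal A^*\mathbf 1=M$. Let $\Lambda$ be the set of arrays $\lambda$ with $\bar\lambda=1$ and all rows in $\operatorname{cone}(c_1,\dots,c_L)$. It contains $\mathbf 1+e$ whenever $e$ is centered and $|e|_\infty$ is below a small constant. Put
$$\operatorname{mar}(W)=\min_{i,t}\langle c_t,\mathcal A(W)_i\rangle=\min_{\lambda\in\Lambda}(\lambda,\mathcal AW),\qquad \Phi(e)=\|\mathcal A^*(\mathbf 1+e)\| .$$
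By the minimax theorem,
$$\kappa:=\max_{\|W\|_\star\le1}\operatorname{mar}(W)=\min_{\mathbf 1+e\in\Lambda}\Phi(e)\le s_1 .$$
Fix a minimizer $e^\star$. When $\kappa>0$, the solutions of (Att-SVM$_\star$) are the maximizers $W$ multiplied by $\sqrt{L/T}/\kappa$.

### A.2 The spectrum of $M$

**Lemma 1.** We have $s_1\sim2\rho$. For $j\ge d^{1/3}$ we have $s_1-s_j\asymp\rho\epsilon(j/r)^{2/3}$, with $\sim$ in place of $\asymp$ if also $j\le k$. Moreover,
$$\sum_{j>k}\Big(\frac1{s_1-s_j}+\frac1{s_1+s_j}\Big)\sim\frac{2d}\rho .$$

**Proof.** Given the queries, $M^\top M/\rho^2$ is distributed as $\Sigma^{1/2}XX^\top\Sigma^{1/2}$. Here $X$ is $d\times d$ with independent $N(0,1/d)$ entries, and $\Sigma=\frac1n\sum z_iz_i^\top=I+O(\rho)$. Thus $s_1\sim2\rho$, and the empirical law of the $s_j/\rho$ tends to the density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$.

We use eigenvalue rigidity at a regular edge [KY17, Definition 2.7 and Section 3.3]. Let $\varrho$ be the law whose Stieltjes transform is the inverse function of
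$$f(w)=-1/w+d^{-1}\operatorname{tr}(w+\Sigma^{-1})^{-1}.$$
Its upper edge is $f(w_0)$, where $w_0$ is the critical point of $f$ in $(-1/\|\Sigma\|,0)$. Suppose $w_0$ stays away from the poles of $f$, and this edge stays away from $0$ and from the other edges. Then whp, for all $j\le cd$, the $j$-th largest eigenvalue is within $d^{-2/3+1/10}$ of the upper $(j/d)$-quantile of $\varrho$.

In a complex neighborhood of $-1/2$, the function $f$ converges uniformly to $-1/w+1/(w+1)$. At $-1/2$ this limit has value $4$, derivative $0$ and second derivative $32$. Inverting $f$ locally shows that, at distance $x\le c$ below the edge, $\varrho$ has density $\frac{\sqrt x}{4\pi}(1+o(1)+O(\sqrt x))$. So the edge is regular. Integrating the density and taking square roots of the eigenvalues gives
$$s_1-s_j=\rho\,(3\pi j/4d)^{2/3}\big(1+o(1)+O((j/d)^{1/3})\big),\qquad d^{1/3}\le j\le cd .$$
Here $(3\pi j/4d)^{2/3}=\epsilon(j/r)^{2/3}$. Monotonicity gives the order of magnitude for $j>cd$.

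In the sum, the terms with $j\le\delta d$ contribute $O(\delta^{1/3}d/\rho)$. The claim therefore follows from $\int_0^2\frac{4}{4-x^2}\cdot\frac{\sqrt{4-x^2}}{\pi}\,dx=2$. ∎

We now express keys in the basis $(a_j)$ and queries in the basis $(b_j)$, so that $M$ and $\widehat W$ are diagonal. We call the coordinate index $j$ the *level*.

By Lemma 1 and (1), $s_1-\tau\sim\rho\epsilon$. Also $\widehat W_{jj}=\frac5{2r}[(1-(j/r)^{2/3})_++o(1)]$, and $\widehat W_{jj}=0$ for $j>2r$. Riemann sums give
$$\|\widehat W\|_\star\sim1,\quad\|\widehat W\|_F^2\sim\frac{10}{7r},\quad\sum_j(s_1-s_j)\widehat W_{jj}\sim\tfrac37\rho\epsilon,\quad\frac L{4\rho}\|\widehat W\|_F^2\sim\tfrac27\rho\epsilon .\tag{2}$$

### A.3 A triangular coupling

Split $\mathbb R^{Td}$ into $T$ blocks, with embeddings $\iota_0,\dots,\iota_L:\mathbb R^d\to\mathbb R^{Td}$. On $\mathbb R^d$ or $\mathbb R^{Td}$, let $H$ be the diagonal matrix that multiplies level $j$ by $1+(j/r)^{2/3}$. Put
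$$\|K\|_H=\|H^{1/2}K\|_F,\qquad\|S\|_w=\|H^{1/2}S\|_\star+\|SH^{1/2}\|_\star .$$
Then $\|KQ^\top\|_w\le\|K\|_H\|Q\|_F+\|K\|_F\|Q\|_H$.

**Lemma 2.** There are independent vectors $g_i=(g_{i0},\dots,g_{iL})$ with law $N(0,I_{Td})$, independent of $(s_j)$, and a random matrix $\Theta$, such that $z_i=\iota_0^\top\Theta^\top g_i$ and $u_{ia}=\iota_a^\top\Theta^\top g_i$. The matrix $\Theta$ mixes only blocks $0$ and $1$, is the identity on the others, and satisfies
$$\|\Theta-I\|+\|H^{1/2}(\Theta-I)H^{-1/2}\|\lesssim\rho\ell .$$

**Proof.** For $a\ge2$, the $u_{ia}$ are independent of all $(u_{i1},z_i)$, also after the change of basis. Take $g_{ia}=u_{ia}$.

Let $Y\in\mathbb R^{n\times2d}$ have rows $(z_i,u_{i1})$, with columns ordered by level. Multiplying the original data on the left by a fixed orthogonal matrix preserves both its law and $M$. Hence the law of $Y$ is left-invariant. In the QR factorization $Y=OR$, the frame $O$ is therefore uniform and independent of $R$. The $s_j$ are entries of $R^\top R/n$.

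Let $R'$ be the triangular factor of an independent $n\times2d$ Gaussian matrix. Then $OR'$ is standard Gaussian and independent of $R$. Its rows define $(g_{i0},g_{i1})$, and we set $\Theta=R'^{-1}R$ on these blocks.

This $\Theta$ is upper triangular with positive diagonal, and its singular values are $1+O(\rho)$. So its diagonal entries are $1+O(\rho)$, and $\|\Theta-\Theta^{-\top}\|\lesssim\rho$. The strictly upper parts of $\Theta$ and $\Theta-\Theta^{-\top}$ coincide. Triangular truncation increases the spectral norm by a factor $O(\log d)$ [KP70], which gives $\|\Theta-I\|\lesssim\rho\ell$.

By triangularity, $\|((\Theta-I)x)_{\ge j}\|\le\|\Theta-I\|\,\|x_{\ge j}\|$ for every level $j$. Since $\|H^{1/2}x\|^2$ is a nonnegative combination of the tails $\|x_{\ge j}\|^2$, the weighted bound follows. ∎

The matrix $\Theta$ depends on the $g_i$, so the estimates below are proved uniformly over their arguments. Define
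$$q(S)_i=g_i^\top Sg_i-\operatorname{tr}S,\qquad\mathcal B(W)_{ia}=g_{ia}^\top Wg_{i0}=q(\iota_aW\iota_0^\top)_i .$$
Let $S_a=\Theta\iota_aW\iota_0^\top\Theta^\top$. Column $a$ of $\mathcal A(W)$ is $q(S_a)+\operatorname{tr}S_a$, and $\operatorname{tr}S_a=0$ for $a\ge2$. Thus, for centered $e$,
$$(e,\mathcal AW)=\sum_a(e_{\cdot a},q(S_a)),\qquad S_a-\iota_aW\iota_0^\top=(\Theta-I)\iota_aW\iota_0^\top\Theta^\top+\iota_aW\iota_0^\top(\Theta-I)^\top.\tag{3}$$

### A.4 The deficit of a factorization

For matrices $K,Q$ with rows $K_j,Q_j$, put $p_j=\frac12(\|K_j\|^2+\|Q_j\|^2)$ and
$$D=\sum_j\big(s_1p_j-s_j\langle K_j,Q_j\rangle\big),\qquad\text{so that}\quad\langle M,KQ^\top\rangle=s_1\sum_jp_j-D .$$
Each summand is at least $(s_1-s_j)p_j$. The subscripts $\le$ and $>$ denote restriction to the levels $j\le k$ and $j>k$. Lemma 1 gives
$$\|K\|_H^2\lesssim\sum_jp_j+\frac D{\rho\epsilon},\qquad\omega^2\|K_>\|_F^2\le\|K_>\|_H^2\lesssim\frac{D_>}{\rho\epsilon},\tag{4}$$
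and the same bounds for $Q$. Since $s_j-\frac L{2\rho}\widehat W_{jj}=\min(s_j,\tau)$, we also have
$$D_\le+\frac L{2\rho}\langle\widehat W,KQ^\top\rangle\ \ge\ (s_1-\tau)\sum_{j\le k}p_j+\sum_{j\le k}(\tau-s_j)_+\,p_j .\tag{5}$$

## B Uniform Estimates

**Lemma 3.** Let $\phi$ be $1$-Lipschitz. Let $\mathcal C(b_1,b_2)$ consist of the matrices $S'+S''$ where $S'$ is supported on levels $\le k$, $\|S'\|_\star\le b_1$ and $\|S''\|_w\le b_2$. Then
$$\mathbb E\sup_{S\in\mathcal C(b_1,b_2)}\Big|\frac1n\sum_i\phi(q(S)_i)-\mathbb E\phi(q(S)_1)\Big|\lesssim b_1\sqrt{k/n}+b_2/\sqrt r .$$

**Proof.** By symmetrization and contraction [LT91], the left side is at most $4\,\mathbb E\sup|\langle\Xi,S\rangle|$, where $\Xi=\frac1n\sum\pm(g_ig_i^\top-I)$ has independent random signs. The restriction $\Xi_{[j]}$ to levels $\le j$ satisfies $\mathbb E\|\Xi_{[j]}\|\lesssim\sqrt{j/n}$. This handles $S'$.

Let $P_0$ project on the levels $\le r$, and $P_h$ on the levels in $(2^{h-1}r,2^hr]$. Decompose $S''=\sum_h(P_hS''P_{\le h}+P_{<h}S''P_h)$. The $h$-th term has nuclear norm $O(2^{-h/3}b_2)$. The contribution of $S''$ is therefore at most a constant times
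$$b_2\sum_h2^{-h/3}\sqrt{2^hr/n}\ \lesssim\ b_2\,\rho\,(r/d)^{1/3}\ \asymp\ b_2/\sqrt r.\qquad∎$$

Take $\phi(y)=y$ and $\phi(y)=|y|$, and recall that $\mathbb E|q(S)_1|\asymp\|S+S^\top\|_F$. Markov's inequality and homogeneity show that whp, for all $S$,
$$|\overline{q(S)}|\le\frac{\ell\|S\|_w}{\sqrt r},\qquad c\|S+S^\top\|_F-\frac{\ell\|S\|_w}{\sqrt r}\le|q(S)|_1\le C\|S\|_F+\frac{\ell\|S\|_w}{\sqrt r}.\tag{6}$$

**Lemma 4.** For $S,V,V'$ supported on levels $\le k$, we have $|q(S)|\lesssim\|S\|_F$ and
$$(\mathcal BV,\mathcal BV')=L\langle V,V'\rangle+o(\|V\|_F\|V'\|_F).$$

**Proof.** Restrict $g_ig_i^\top-I$ to these levels and view it as a vector in the space of symmetric matrices. Its covariance is twice the identity. Its squared norm is $O(k^2)$ outside an event of probability $e^{-ck}$. Since $k^2\ell=o(n)$, the matrix Bernstein inequality, applied after truncation, shows that the sample covariance is $2I+o(1)$ in spectral norm. Both claims follow. ∎

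The next lemma controls error terms against dual vectors that are small in mean square but not entrywise.

**Lemma 5.** Let $\delta\in[1/\omega,1]$. Let $K,Q$ have $Td$ rows and at most $3r$ columns. Suppose each has $H$-norm at most $1$, spectral norm at most $r^{-1/2}$ and Frobenius norm at most $\delta$. Then, for all $e\in\mathbb R^n$,
$$|(e,q(KQ^\top))|\lesssim\sqrt{\delta/r}\;|e|+\frac{|e|_\infty}{\delta r}.$$

**Proof.** It suffices to treat $O(\log\omega)$ dyadic values of $\delta$, so fix one. Pad $K$ and $Q$ to $\lfloor3r\rfloor$ columns. Let $\psi$ be a convex function with $\psi(y)\asymp\min(ry^2/\delta^2,\ r|y|)$.

Call $S$ *good* if $\|S\|_F\le C\delta/\sqrt r$ and $\|S\|\le C/r$. By Hanson–Wright, $\mathbb Ee^{c\psi(q(S)_1)}\le2$ for good $S$. Put
$$F(\tilde K,\tilde Q)=c\sum_i\psi\big(q(\tilde K\tilde Q^\top)_i\big)$$
if $\tilde K\tilde Q^\top$ is good, and $F=0$ otherwise.

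Let $\zeta,\zeta'$ be independent copies of $n^{-1/2}H^{-1/2}G$, where $G$ is a standard Gaussian matrix of the same shape as $K$. Let $\mu$ be the law of $\sqrt\delta(\zeta,\zeta')$. By Fubini and Markov, $\mathbb E_\mu e^F\le4^n$ with probability at least $1-2^{-n}$. On this event, the Gibbs variational inequality gives
$$\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+n\log4\qquad\text{for every law }\nu .$$

We have $\operatorname{tr}H^{-1}\lesssim d^{1/3}r^{2/3}\asymp n/r$ and $r\le n/r$. So the event $\Omega=\{\|\zeta\|,\|\zeta'\|\le C'r^{-1/2}\}$ has probability at least $1/2$. Let $\nu$ be the law of $(K+\sqrt\delta\zeta,\ Q+\sqrt\delta\zeta')$ given $\Omega$. Since $\Omega$ is invariant under a sign change of either matrix,
$$\mathbb E_\nu\tilde K\tilde Q^\top=KQ^\top,\qquad\mathrm{KL}(\nu\|\mu)\le\log2+\frac n{2\delta}\big(\|K\|_H^2+\|Q\|_H^2\big).$$
On $\Omega$, each of the four terms of $\tilde K\tilde Q^\top$ has Frobenius norm $O(\delta/\sqrt r)$ and spectral norm $O(1/r)$. The product is therefore good if $C$ was chosen large enough.

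Jensen's inequality now gives $\frac1n\sum_i\psi(y_i)\lesssim1/\delta$ for $y=q(KQ^\top)$. Split $y=y'+y''$ according to whether $|y_i|\le\delta^2$. Then $|y'|^2\lesssim\delta/r$ and $|y''|_1\lesssim1/(\delta r)$, which proves the claim. ∎

The last estimate supplies the exact constant. It measures what can be gained by using the levels above $k$. For $e\in\mathbb R^{n\times L}$, define
$$\Gamma(e,K_\le,Q_\le)=\max_{K_>,Q_>}\Big[\big(e,\ \mathcal B(K_>Q_\le^\top+K_\le Q_>^\top)\big)-D_>\Big].$$

**Lemma 6.** Fix $C_0\ge1$. Suppose $|e|_\infty\le C_0$, and that $K_\le,Q_\le$ have Frobenius norm at most $2$ and spectral norm at most $\sqrt{\omega/r}$. Then
$$\Gamma=\frac\rho2|e|^2\big(\|K_\le\|_F^2+\|Q_\le\|_F^2\big)+o\big(\rho\epsilon+\rho|e|^2\big).$$

**Proof.** Let $P_j$ and $P'_j$ be the $j$-th rows of $(\mathcal B^*e)Q_\le$ and $(\mathcal B^*e)^\top K_\le$. Maximizing in the variables $K_j\pm Q_j$ gives
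$$\Gamma=\sum_{j>k}\Big(\frac{\|P_j+P_j'\|^2}{4(s_1-s_j)}+\frac{\|P_j-P'_j\|^2}{4(s_1+s_j)}\Big).$$
This is quadratic in $e$, so we may assume $|e|^2\le\epsilon$. It is invariant under a common right rotation of $K_\le$ and $Q_\le$, so we may assume they have $2k$ columns.

Condition on $(s_j)$ and on the coordinates of all $g_i$ at levels $\le k$. The vectors $P_j,P_j'$, $j>k$, are then independent centered Gaussians. With $\tilde g_i=\sum_ae_{ia}g_{ia}$, their covariances are
$$\Sigma=\frac1{n^2}\sum_i\|e_i\|^2\,Q_\le^\top g_{i0}g_{i0}^\top Q_\le,\qquad\Sigma'=\frac1{n^2}\sum_iK_\le^\top\tilde g_i\tilde g_i^\top K_\le .$$

*The mean.* Apply Cauchy–Schwarz and Lemma 4 to the matrices $\iota_0Q_\le Q_\le^\top\iota_0^\top$ and $\iota_aK_\le K_\le^\top\iota_b^\top$. This gives
$$n\operatorname{tr}(\Sigma+\Sigma')=|e|^2\big(\|K_\le\|_F^2+\|Q_\le\|_F^2\big)+O\big(|e|_\infty|e|\sqrt{\omega/r}\big).$$
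The error is $O(\epsilon\rho\sqrt\omega)=o(\epsilon)$. By the sum in Lemma 1, the conditional mean of $\Gamma$ has the asserted value.

*The fluctuation.* By a union bound, every set of $\lceil n\epsilon\rceil$ of the $g_i$, restricted to levels $\le k$, forms a matrix of squared spectral norm $O(n\epsilon\ell)$. The weights $\|e_i\|^2$ are bounded and sum to at most $n\epsilon$. Hence $\|\Sigma\|+\|\Sigma'\|\lesssim\omega\epsilon\ell/(rn)$.

Since $s_1-s_{k+1}\gtrsim\rho\epsilon\omega^2$, the function $\sqrt\Gamma$ of the remaining Gaussian coordinates has squared Lipschitz constant $O(\rho\epsilon\,\ell/(n\omega))$. Therefore
$$\mathbb P\Big(\big|\sqrt\Gamma-\sqrt{\mathbb E\Gamma}\big|>\sqrt{\rho\epsilon}/\ell\Big)\le2e^{-cn\omega/\ell^3}.$$
The parameters $(e,K_\le,Q_\le)$ have dimension $O(n+k^2)=O(n)$, and whp $\Gamma$ is $d^{O(1)}$-Lipschitz in them. A net of mesh $d^{-C}$ has $e^{O(n\ell)}$ points. A union bound over the net finishes the proof. ∎

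## C Rough Bounds on the Primal and Dual Solutions

**Lemma 7.** Let $1\le p\le d$ be deterministic, and let $W$ be $1/p$ times the projection on the levels $\le p$. Then $\operatorname{mar}(W)\ge s_p-O(\ell/\sqrt p)$.

**Proof.** Use $Y=OR$ from Lemma 2. Each row of $O$ is independent of $R$. It is distributed as the first $2d$ coordinates of $\xi/\|\xi\|$, with $\xi$ standard Gaussian in $\mathbb R^n$. Hanson–Wright and a union bound give $\mathcal A(W)_{i1}=\langle M,W\rangle+O(\ell/\sqrt p)$ and $\|Wz_i\|^2\lesssim\ell/p$ for all $i$. For $a\ge2$, the entry $\mathcal A(W)_{ia}$ has law $N(0,\|Wz_i\|^2)$ given $Y$, so it is $O(\ell/\sqrt p)$. ∎

Taking $p=\lceil d/\omega\rceil$ yields
$$\kappa\ge s_1-O(\rho\,\omega^{-2/3}),\qquad\text{and so}\quad\kappa\sim2\rho .\tag{7}$$

The *balanced factorization* of a matrix with singular value decomposition $A\Sigma B^\top$ is $K=A\Sigma^{1/2}$, $Q=B\Sigma^{1/2}$. Let $\operatorname{def}(W)$ be the average over $i,t$ of $(s_1-\langle c_t,\mathcal A(W)_i\rangle)_+$.

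**Lemma 8.** Suppose $\|W\|_\star=1$ and $\operatorname{def}(W)\le\rho x$, where $\epsilon\le x\lesssim1$. Then the balanced factors satisfy $\|K\|_H,\|Q\|_H\lesssim\sqrt{x/\epsilon}$, and $\|W\|_F\lesssim\ell\rho\sqrt x$.

**Proof.** The numbers $\langle c_t,\mathcal A(W)_i\rangle$ have average $\langle M,W\rangle\le s_1$. So $D=s_1-\langle M,W\rangle\le\rho x$, and their mean absolute distance from $s_1$ is at most $2\rho x$. The first claim follows from (4).

Averaging over $t$ shows that $q(S_1)$ is within $4\rho x$ of its own mean in $|\cdot|_1$. By Lemma 2, $\|S_1\|_w\lesssim\sqrt{x/\epsilon}$ and $\|S_1+S_1^\top\|_F\asymp\|W\|_F$. Now (6) gives
$$\|W\|_F\lesssim\rho x+\ell\sqrt{x/(\epsilon r)}\lesssim\ell\rho\sqrt x.\qquad∎$$

**Lemma 9.** $|e^\star|_\infty\le C_0$ for a constant $C_0$.

**Proof.** We work in the original coordinates. Let $W^{(i)}=KQ^\top$ be a balanced maximizer of the margin problem with sequence $i$ deleted, chosen independently of that sequence. Its margin on the other sequences is at least $\kappa$. By independence, whp $\|\mathcal A(W^{(i)})_i\|\lesssim\ell\|W^{(i)}\|_F\le\ell$ for all $i$.

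By (7), $\operatorname{def}(W^{(i)})\lesssim\rho\omega^{-2/3}$. Lemma 8 then gives $\|W^{(i)}\|_F=o(\rho/\ell^2)$, and in particular $\mathcal A(W^{(i)})_i=o(\rho)$.

Let $\Pi$ be the orthogonal projection, in the space of matrices, onto the span of $K$ and of all $u_{i'a}z_{i'}^\top Q$ with $i'\ne i$. Its rank is at most $nL$. The matrix $F_a=u_{ia}z_i^\top Q$ has covariance $I\otimes Q^\top Q$, so Cauchy–Schwarz gives
$$\mathbb E\|\Pi F_a\|_F^2\le\sqrt{nL}\,\sqrt d\,\|W^{(i)}\|_F=o(d/\ell^2),$$
where the expectation is over sequence $i$.

By hypercontractivity, a nonnegative Gaussian polynomial of degree four exceeds $C\ell^2$ times its mean with probability at most $n^{-2}$. So $\|\Pi F_a\|_F^2=o(d)$ for all $i$ and $a$. Also $\|Q^\top z_i\|^2=1+O(\ell\|W^{(i)}\|_F)$. It follows that the Gram matrix of the $(I-\Pi)F_a$ is $d(I+o(1))$.

Hence there is $\Delta\in\ker\Pi$ with $\|\Delta\|_F^2\le(4+o(1))\kappa^2/d$ such that $W'=(K+\Delta)Q^\top$ satisfies $\mathcal A(W')_i=(2\kappa,0,\dots,0)$. The other rows of $\mathcal A(W')$ equal those of $\mathcal A(W^{(i)})$. Since $\Delta\perp K$, we have $\|W'\|_\star\le1+\|\Delta\|_F^2/2$. With $\lambda=\mathbf 1+e^\star$,
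$$\kappa\big(1+\|\Delta\|_F^2/2\big)\ge(\lambda,\mathcal AW')\ge\kappa+\kappa\lambda_{i1}/n .$$
Thus $\lambda_{i1}\le8+o(1)$. On $\operatorname{cone}(c_1,\dots,c_L)$, the first coordinate controls the norm. ∎

## D Proof of Theorem 1

Call $e$ *admissible* if it is centered, $|e|_\infty\le C_0$ and $|e|\le2\sqrt\epsilon$. Call $(K,Q)$ *tame* if both factors have at most $3r$ columns, $H$-norm $O(1)$ and spectral norm $O(r^{-1/2})$. For admissible $e$ and tame $(K,Q)$,
$$\begin{aligned}(\mathbf 1+e,\mathcal A(KQ^\top))={}&s_1\sum_jp_j-D_\le+\big(e,\mathcal B(K_\le Q_\le^\top)\big)\\&+\Big[\big(e,\mathcal B(K_>Q_\le^\top+K_\le Q_>^\top)\big)-D_>\Big]+o(\rho\epsilon).\end{aligned}\tag{8}$$
Two errors are absorbed here. First, by (3), Lemma 2 and Lemma 5 with $\delta=1$, replacing $(e,\mathcal A\,\cdot)$ by $(e,\mathcal B\,\cdot)$ costs $O(\rho\ell\cdot\rho\epsilon)$. Second, $K_>$ and $Q_>$ have Frobenius norm $O(1/\omega)$ by (4). So Lemma 5 with $\delta=1/\omega$ bounds the omitted term $(e,\mathcal B(K_>Q_>^\top))$ by $O(\rho\epsilon(\omega^{-1/2}+\omega\rho))$.

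Put $\hat e=-\mathcal B(\widehat W)/(2\rho)$. By Lemma 4 and (2), $|\hat e|^2\sim\frac27\epsilon$.

**Step 1: The dual objective grows quadratically around $\hat e$.** We show that every admissible $e$ satisfies
$$\Phi(e)\ge s_1-\tfrac57\rho\epsilon+\rho|e-\hat e|^2-o(\rho\epsilon).\tag{9}$$

Let $\widehat K$ consist of the nonzero columns of $\widehat W^{1/2}$, and let $(K_>,Q_>)$ attain $\Gamma(e,\widehat K,\widehat K)$. At this maximum $D_>=\Gamma$, which is $O(\rho\epsilon)$ by Lemma 6. By (4), both matrices have $H$-norm $O(1)$ and Frobenius norm $O(1/\omega)$.

Let $\Pi$ be the spectral projection of $K_>^\top K_>+Q_>^\top Q_>$ on $[0,1/r]$. Its corank is $O(r/\omega^2)$, so $\|\widehat K\Pi\|_F^2\sim1$. The pair
$$K=\widehat K+K_>\Pi,\qquad Q=\widehat K+Q_>\Pi$$
is tame. The maximizer in the definition of $\Gamma$ commutes with right multiplication by $\Pi$. So the bracket in (8) equals $\Gamma(e,\widehat K\Pi,\widehat K\Pi)$, which is $\rho|e|^2+o(\rho\epsilon)$ by Lemma 6.

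Since $\|KQ^\top\|_\star\le\sum_jp_j$, equations (8) and (2) give
$$\Phi(e)\sum_jp_j\ge s_1\sum_jp_j-\tfrac37\rho\epsilon-2\rho(e,\hat e)+\rho|e|^2-o(\rho\epsilon).$$
Dividing by $\sum_jp_j\sim1$ and completing the square proves (9).

Next, $e^\star$ is admissible. Otherwise, by Lemma 9, some multiple $e=\theta e^\star$ with $0<\theta<1$ is admissible and has $|e|=2\sqrt\epsilon$. Convexity gives $\Phi(e)\le\max(s_1,\kappa)$. But $(2-\sqrt{2/7})^2>2$, so (9) gives $\Phi(e)\ge s_1+\rho\epsilon$, a contradiction. Therefore
$$\kappa\ge s_1-\tfrac57\rho\epsilon+\rho|e^\star-\hat e|^2-o(\rho\epsilon).\tag{10}$$

**Step 2: Every maximizer is close to $\widehat W$.** Let $W=KQ^\top$ be a balanced maximizer of the margin. By (10) and Lemma 8, $\|K\|_H,\|Q\|_H\lesssim1$ and $\|W\|_F\lesssim\ell/\sqrt r$.

Let $K',Q'$ consist of the columns whose singular value is at most $\omega/r$, and let $K'',Q''$ consist of the others. Then $\|K''\|_F^2=\|Q''\|_F^2\le r\|W\|_F^2/\omega\lesssim\ell^{-8}$. Split $W=W_0+W_1$, where
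$$W_1=K'_>Q_\le'^\top+K'_\le Q_>'^\top,\qquad W_0=K'_\le Q_\le'^\top+\big(K'_>Q_>'^\top+K''Q''^\top\big).$$
By (4), $\|W_1\|_F=o(r^{-1/2})$. The matrix in parentheses has $w$-norm $O(\ell^{-4})$. So each $\iota_aW_0\iota_0^\top$ lies in the deterministic class $\mathcal C(1,C\ell^{-4})$.

Let $[\,\cdot\,]$ denote clipping to $[-\beta,\beta]$, where $\beta=\ell^2/\sqrt r$. Put
$$\psi(y)=2y[y]-[y]^2=y^2-(|y|-\beta)_+^2 .$$
This function is $2\beta$-Lipschitz and satisfies $\max([y]^2,\ y^2-y^4/\beta^2)\le\psi(y)\le y^2$.

Set $y=\mathcal B(W_0)$. Apply Lemma 3 to $\psi$ and to the identity function. Since $\|W_0\|_F=o(\beta)$, we obtain
$$\Psi:=\frac1n\sum_{i,a}\psi(y_{ia})=(L+o(1))\|W_0\|_F^2+o(1/r),\qquad\bar y=o(r^{-1/2}).$$

Let $e$ be the array $-[y]/(2\rho)$ with its first column centered. Then $|e|_\infty\lesssim\ell^2\sqrt\epsilon$, so $\mathbf 1+e\in\Lambda$. Direct calculation gives
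$$(e,y)+\rho|e|^2\le\frac{\bar y^2-\Psi}{4\rho},\qquad\rho|e|^2\le\frac\Psi{4\rho}.$$
By (3), (6) and Lemma 2,
$$|(e,\mathcal AW-\mathcal BW)|\lesssim|e|_\infty\cdot\rho\ell\cdot\ell/\sqrt r=o(\rho\epsilon).$$

The deficit $D_>$ is a sum of nonnegative contributions from the columns. So Lemma 6, applied to $K'_\le$ and $Q'_\le$, gives $(e,\mathcal BW_1)-D_>\le(1+o(1))\rho|e|^2+o(\rho\epsilon)$. Combining these bounds,
$$\kappa\le(\mathbf 1+e,\mathcal AW)\le s_1-D_\le-(1-o(1))\frac L{4\rho}\|W_0\|_F^2+o(\rho\epsilon).$$
Comparison with (10) shows $\|W_0\|_F^2\lesssim1/r$. We may therefore drop the factor $1-o(1)$ and replace $W_0$ by $W$.

Write $\|W\|_F^2=\|W-\widehat W\|_F^2+2\langle\widehat W,W\rangle-\|\widehat W\|_F^2$. Apply (5) and (2), noting that $\sum_{j\le k}p_j\sim1$. The result is
$$\kappa\le s_1-\tfrac57\rho\epsilon-\frac L{4\rho}\|W-\widehat W\|_F^2+o(\rho\epsilon).$$
Together with (10), this proves
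$$\kappa=s_1-(\tfrac57+o(1))\rho\epsilon,\qquad\|W-\widehat W\|_F^2=o(1/r),\qquad|e^\star-\hat e|=o(\sqrt\epsilon).\tag{11}$$

The direction and margin statements follow. So does
$$\|W^{\rm mm}_\star\|_F^2\sim\frac LT\cdot\frac1{4\rho^2}\cdot\frac{10}{7r}=\frac{2\epsilon}{7T}.$$
For fixed $\gamma>0$, the Eckart–Young theorem shows that every matrix of rank at most $(1-\gamma)r$ has squared distance at least $c_\gamma/r$ from $\widehat W$. Hence $\operatorname{rank}W\ge(1-o(1))r$.

**Step 3: There are no further singular values.** Fix $\gamma\in(0,1)$, and suppose that $\operatorname{rank}W\ge R=\lceil(1+\gamma)r\rceil$.

The matrix $M^\star=\mathcal A^*(\mathbf 1+e^\star)$ satisfies $\langle M^\star,W\rangle=\kappa=\|M^\star\|\,\|W\|_\star$. So $M^\star b=\kappa a$ for each singular pair $(a,b)$ of $W$ with nonzero singular value. Take $R$ such pairs, divide them by $\sqrt R$, and use them as the columns of a new pair $(K,Q)$. Then
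$$\sum_jp_j=1,\qquad p_j\le1/R,\qquad\kappa=\langle M^\star,KQ^\top\rangle=s_1-D+(e^\star,\mathcal A(KQ^\top)).$$

We first check that this pair is tame. Put $x=\max(\|K\|_H,\|Q\|_H)$, and let $\delta$ be a small constant. If $x\ge1/\delta$, apply Lemma 5 to $\Theta\iota_aK/(2x)$ and $\Theta\iota_0Q/(2x)$. By (3),
$$|(e^\star,\mathcal A(KQ^\top))|\lesssim x^2\rho\epsilon(\sqrt\delta+\rho/\delta).$$
Then (4) and (11) give $x^2\lesssim1+(\sqrt\delta+\rho/\delta)x^2$. Choosing $\delta$ small enough shows $x\lesssim1$.

Now apply (8), and bound its bracket by Lemma 6. By (11) and Lemma 4, we may replace $e^\star$ by $\hat e$ in the resulting expression. This gives
$$\kappa\le s_1-D_\le-\frac L{2\rho}\langle\widehat W,KQ^\top\rangle+\tfrac27\rho\epsilon+o(\rho\epsilon).$$
Tameness gives $\sum_{j\le k}p_j\sim1$. Using (5) and the value of $\kappa$ in (11), we conclude that
$$\sum_{j\le k}(\tau-s_j)_+\,p_j=o(\rho\epsilon).$$

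On the other hand, $p_j\le1/R$, so the levels $(1+\gamma/2)r<j\le k$ carry mass at least $\gamma/4-o(1)$. On these levels $\tau-s_j\gtrsim\gamma\rho\epsilon$ by Lemma 1. This is a contradiction, so $\operatorname{rank}W\le(1+o(1))r$. ∎

## E Proofs of the Remaining Results

### E.1 Proof of Corollary 1

The first two claims follow from the rank statement, because (KQ-SVM) is (Att-SVM$_\star$) restricted to rank at most $m$. For the third, take $p=\lceil(n/d)\ell^3\rceil$ in Lemma 7. Then $s_p\sim2\rho$ and $\ell/\sqrt p=o(\rho)$, so the margin is positive. ∎

### E.2 Proof of Theorem 2

We have $\|M\|_F^2\sim d^2/n$. In the original coordinates, separate the $i$-th summand of $M$ and use independence of the others. Uniformly in $i$ and $a$,
$$\mathcal A(M)_{ia}=\tfrac1n\langle u_{ia},u_{i1}\rangle\|z_i\|^2+O(\ell d/\sqrt n)=\tfrac{d^2}n\big(1_{a=1}+o(1)\big).$$
So $M/\|M\|_F$ has margin $(1-o(1))\|M\|_F$. Every $W$ has margin at most $\langle M,W\rangle$. Hence the maximizer over the Frobenius unit ball has correlation $1-o(1)$ with $M$, and its margin is $(1-o(1))\|M\|_F$. This proves the first and third claims. The second follows from Theorem 1 and $\operatorname{corr}(M,\widehat W)\lesssim\sqrt{r/d}$. ∎

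### E.3 Proof of Corollary 2

Let $V$ be $M/\|M\|_F$ or $\widehat W/\|\widehat W\|_F$, according to the case. In the singular bases, $V$ is a function of $(s_j)$ and $\|V\|=o(1)$. Hence $\|Vg_{i0}\|\sim1$ for all but $o(n)$ indices. Lemma 2 and Theorems 1 and 2 give
$$\frac1n\sum_i\big\|Wz_i/\|W\|_F-Vg_{i0}\big\|^2=o(1).$$
Thus $\|Wz_i\|\sim\|W\|_F=o(1)$ for all but $o(n)$ indices.

The constraint values are at least $1$ and have average $\langle M,W\rangle/\operatorname{mar}(W)=1+o(1)$. So $(x_{i\alpha_i}-\bar x_i)^\top Wz_i\sim L/T$ for all but $o(n)$ indices. The mean token $\bar x_i$ is independent of $W$ and $z_i$, so for almost all of these indices the selected logit is also $L/T+o(1)$.

As $N\to\infty$, the largest fresh logit is $(1+o(1))\|Wz_i\|\sqrt{2\log N}$ in probability. It is also monotone in $N$. The transition therefore occurs at $\log N\sim(L/T)^2/(2\|W\|_F^2)\sim\vartheta$. ∎

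### E.4 Proof of Theorem 3

Call the coordinate along $v$ level $0$, and define $u_{ia}$ by the linear formula of Appendix A.1. The selection depends only on the level-$0$ token coordinates. So levels $1,\dots,d$ obey Assumption 1, and we keep $M$, $(s_j)$ and Lemmas 4–7 for those levels.

Append the level-$0$ coordinates to $g_i$. Let $H$ and $\Theta$ act on them as the identity, put $s_0=0$, and include $j=0$ in $D_\le$ and in (5). Call the level-$0$ row and column of a matrix its *border*.

The only non-Gaussian entries of $g_i$ are the level-$0$ coordinates $\xi_{ia}$ of the $u_{ia}$. They are sub-Gaussian, they are independent of the other entries, and $\mathbb E\xi_{i1}^2>0$. The proof of Lemma 3 uses only sub-Gaussianity. No matrix in (3) pairs two of the $\xi_{ia}$, so the corresponding forms $q(S)_1$ remain centered, with $L^4$ norm $O(\|S\|_F)$. Also $\mathbb Eq(S_1)_1^2\asymp\|S_1+S_1^\top\|_F^2$. Thus every use of (6) remains valid. The other changes are as follows.

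1. *Lemma 8.* The border of $\mathcal A^*\mathbf 1$ has Frobenius norm $O(\rho)$. So the average constraint value is $\langle M,W\rangle+O(\rho\|W\|_F)$, and the proof gives $\|W\|_F\lesssim\ell\rho\sqrt{x+\|W\|_F}$. The hypothesis on $n$ implies $\ell\rho=o(\sqrt\epsilon)$. Hence $\|W\|_F\lesssim\ell\rho\sqrt x=o(x)$, and Lemma 8 holds unchanged. When $x=\epsilon$, the border changes the average constraint value by $o(\rho\epsilon)$. In particular $\kappa\le s_1+o(\rho\epsilon)$, since a maximizer has $\operatorname{def}(W)=0$ if $\kappa\ge s_1$.

2. *Lemma 9.* Take $\Delta$ with zero level-$0$ row, and delete that row from the $F_a$ and from the matrices defining $\Pi$. The $F_a$ then involve only Gaussian variables. The bound on $\mathcal A(W^{(i)})_i$ holds by sub-Gaussianity.

3. *Step 1.* The test matrices have zero border. So (9) holds when $\Phi(e)$ denotes the spectral norm of $\mathcal A^*(\mathbf 1+e)$ with its border deleted. This function is convex, with $\Phi(0)=s_1$ and $\Phi(e^\star)\le\kappa\le s_1+o(\rho\epsilon)$. Hence (10) follows as before.

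4. *Step 2.* Put the border of $K'Q'^\top$ into $W_0$. It has rank at most two and Frobenius norm $O(\ell/\sqrt r)$, so its $w$-norm is $O(\ell\rho)$. The variance $L\|W_0\|_F^2$ is replaced by a quantity that is at least $L$ times the squared norm of the main block, plus a positive constant times the squared norm of the border. The same comparison with (10) then gives (11).

5. *Step 3.* Start from $R+2$ singular pairs. The relation $M^\star b=\kappa a$ is linear in $(a,b)$, so we may choose $R$ orthonormal combinations for which both level-$0$ coordinates vanish. The argument applies to these unchanged.

This proves Theorem 1 in the present setting. Corollary 1 follows as in Appendix E.1. ∎
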